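\documentclass[oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Sliding windows of supporting hyperplanes]{A sliding window of supporting hyperplanes does not accelerate cyclic projections in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang proposed to speed up alternating projections by projecting, after each step, onto the intersection of the last $q$ supporting hyperplanes found. We ask how much a long window gains in the worst case. For $k\geq3$ subspaces in cyclic order it gains nothing. If $\lambda$ is the regularity constant of the subspaces, the worst asymptotic rate per sweep has order $\lambda$ uniformly in $q$. It is asymptotic to $4\sin^{2}(\pi/k)\,\lambda$ as $q\to\infty$ and $\lambda\to0$, and this is also the constant for the method without memory. The slow instances have dimension $q+1$ and start from an empty memory. When the subspaces are chosen at random, the same window guarantees a rate of order $\min\{q\lambda,\lambda^{2/3}\}$.
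\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $M_{0},\dots,M_{k-1}$ be closed linear subspaces of a real Hilbert space $X$, and let $M$ be their intersection. The method of alternating projections (MAP) projects onto these subspaces in cyclic order, and its iterates converge in norm to the projection of the starting point onto $M$ \cite{vN50,Hal62}. The speed depends on the angle between the subspaces. For $\lambda>0$, we call them \emph{$\lambda$-regular} if
\begin{equation}\label{eq:regular}
\sum_{l=0}^{k-1}d(x,M_{l})^{2}\geq\lambda\,d(x,M)^{2}\quad\text{for all }x\in X.
\end{equation}
The best constant is $(k-1)(1-c)$, where $c$ is the Friedrichs number of \cite{BGM12}, so $\lambda$ behaves like a squared angle. The following estimate is standard.

\begin{thm}\label{thm:MAP}
(Linear convergence of the MAP; see \cite{BBL97,BGM12,BS16}) For $\lambda$-regular subspaces and every $x\in X$,
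\[
\|P_{M_{k-1}}\cdots P_{M_{0}}x-P_{M}x\|^{2}\leq(1-\lambda/k^{2})\|x-P_{M}x\|^{2}.
\]
\end{thm}

Pang \cite{Pan14} observed that each projection onto some $M_{l}$ exposes a hyperplane containing $M$, and proposed to follow it with a projection onto an intersection of such hyperplanes. He gave conditions for strong convergence, but no rates. His experiments, on two subspaces, use a sliding window consisting of the last $q$ hyperplanes \cite[Algorithm 4.2]{Pan14}, and show an improvement over the MAP, which is the case $q=1$.

We ask how the worst-case rate of this algorithm depends on $q$. By analogy with conjugate gradients, one would expect it to improve from order $\lambda$ to order $\sqrt{\lambda}$ as the window grows. Results on related methods support this expectation. Kuruzov, Dorofeev and Gasnikov \cite{KDG26} consider exact minimization over a window of gradients and steps for a function with condition number $\kappa$, and prove that a window of length of order $\sqrt{\kappa}$ is necessary and sufficient for acceleration. For versions with memory of the Gearhart--Koshy acceleration \cite{GK89,Rie23,WSHX26}, and for related randomized methods \cite{SHX25}, there are contraction bounds that improve with the memory, although the improvement is expressed through the trajectory.

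Several negative results are also known. The Gearhart--Koshy scheme need not be faster than the MAP for more than two subspaces \cite{BDHP03}. Knyazev and Lashuk \cite{KL07} reduce flexible conjugate gradients to steepest descent by choosing a new preconditioner at every step. Lerman and Zhang \cite{LZ26} give, for each window length, a linear contraction on which Anderson acceleration reproduces the plain iteration. Our situation differs from the last two: the $k$ projections are fixed, and the memory provably helps until the window begins to slide (Remark \ref{rem:restart}).

\subsection{Contributions of this paper}

Let $\Gamma_{k}(q,\lambda)$ be the worst asymptotic decrease per sweep of the logarithm of the squared error, over all $\lambda$-regular systems of $k$ subspaces, when the order is cyclic and the window holds $q$ hyperplanes (Definition \ref{def:rate}). Put
\[
c_{k}:=4\sin^{2}(\pi/k).
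\]

\begin{thm}\label{thm:main}
(Worst-case rate of a sliding window) For each $k\geq3$ there are $C_{k},\lambda_{k}>0$ such that, for all $q\geq1$ and $0<\lambda\leq\lambda_{k}$,
\begin{equation}\label{eq:main}
\Gamma_{k}(q,\lambda)\geq\frac{\lambda}{C_{k}}
\qquad\text{and}\qquad
\left|\frac{\Gamma_{k}(q,\lambda)}{\lambda}-c_{k}\right|\leq C_{k}\big(q^{-1/3}+\lambda^{1/6}\big).
\end{equation}
For the MAP, $|\Gamma_{k}(1,\lambda)/\lambda-c_{k}|\leq C_{k}\lambda^{1/6}$. In particular,
\[
\Gamma_{k}(q,\lambda)/\Gamma_{k}(1,\lambda)\to1\quad\text{as }q\to\infty\text{ and }\lambda\to0,
\]
with no relation required between $q$ and $\lambda$.
\end{thm}

Thus no window length, even one chosen with knowledge of $\lambda$, improves the order in Theorem \ref{thm:MAP}, and long windows do not improve the leading constant either. The statement about the MAP is included only as a benchmark; sharp small-angle asymptotics for a single sweep are due to Feshchenko \cite{Fes19}.

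The main work is the construction of slow instances in Section \ref{sec:slow}. Like the lower bounds of \cite{KDG26}, they consist of an initial phase followed by a periodic one. Their mechanism is particular to projections. The normals that the algorithm sees are almost linearly dependent, and regularity is supplied by further normals that it never sees.

The cyclic order is essential. Theorem \ref{thm:random} shows that in random order the same window guarantees a rate of order $\min\{q\lambda,\lambda^{2/3}\}$ for fixed $k$. Hence randomizing the order can improve the worst-case rate by an unbounded factor with only three subspaces.

\subsection{Notation}

We write $P_{S}$ for the orthogonal projection onto $S$, and $\Pi_{u}$ for the projection onto $\R u$, so that $\Pi_{0}=0$. We put $Q_{l}:=I-P_{M_{l}}$ and
\[
R(x):=\Big(\sum_{l=0}^{k-1}\|Q_{l}x\|^{2}\Big)^{1/2}.
\]
Indices of subspaces and congruences are taken modulo $k$. A \emph{sweep} is $k$ consecutive steps. Constants in $O(\cdot)$ depend only on $k$. By translation, all results apply to affine subspaces with a common point.

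\section{The algorithm}

The following is \cite[Algorithm 2.1]{Pan14} with a sliding window.

\begin{algorithm}\label{alg}
(Projections with a window of length $q$) Let $x_{0}\in X$ and an integer $q\geq1$ be given.

\textbf{Step 0:} Set $i=0$.

\textbf{Step 1:} Select $l_{i}\in\{0,\dots,k-1\}$. Compute $\tilde{x}_{i}=P_{M_{l_{i}}}x_{i}$ and $a_{i}=x_{i}-\tilde{x}_{i}$. If $a_{i}\neq0$, store the hyperplane $H_{i}=\{x:\ip{a_{i}}{x-\tilde{x}_{i}}=0\}=a_{i}^{\perp}$.

\textbf{Step 2:} Let $\tilde{H}_{i}$ be the intersection of the last $q$ hyperplanes stored, or of all of them if there are fewer. Set $x_{i+1}=P_{\tilde{H}_{i}}\tilde{x}_{i}$.

\textbf{Step 3:} Increase $i$ by one and go to Step 1.
\end{algorithm}

The order is \emph{cyclic} if $l_{i}\equiv i$. A step with $a_{i}=0$ changes neither the iterate nor the window. Remark \ref{rem:convention} discusses the alternative of letting such a step occupy a place in the window.

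Subtracting $P_{M}x_{0}$ from all iterates does not change any $a_{i}$. We therefore assume that $0\neq x_{0}\in M^{\perp}$. All iterates then lie in $M^{\perp}$, the error is $\|x_{i}\|$, and \eqref{eq:regular} says that $R(x)\geq\sqrt{\lambda}\|x\|$ on $M^{\perp}$.

\begin{defn}\label{def:rate}
(Rates) The \emph{rate} of a run is
\[
\gamma:=\liminf_{s\to\infty}\frac{1}{s}\log\frac{\|x_{0}\|^{2}}{\|x_{ks}\|^{2}}\in[0,\infty].
\]
The number $\Gamma_{k}(q,\lambda)$ is the infimum of the rates of Algorithm \ref{alg} in cyclic order, over all Hilbert spaces, all $\lambda$-regular systems of $k$ subspaces and all starting points.
\end{defn}

\begin{lem}\label{lem:basic}
(Orthogonality relations) Put $d_{i}:=\|x_{i}-x_{i+1}\|$. For any order:
\begin{enumerate}
\item[(a)] $x_{i+1}=P_{\tilde{H}_{i}}x_{i}$, and $d_{i}^{2}=\|x_{i}\|^{2}-\|x_{i+1}\|^{2}=\|a_{i}\|^{2}+\|\tilde{x}_{i}-x_{i+1}\|^{2}$.
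\item[(b)] If $l_{i}=l_{j}$ and $0<i-j\leq q$, then $a_{i}\perp a_{j}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) holds because $a_{i}$ is orthogonal to $\tilde{H}_{i}$ and to $\tilde{x}_{i}$. In (b) we have $x_{i}\in\tilde{H}_{i-1}\subset a_{j}^{\perp}$, so $\ip{a_{i}}{a_{j}}=\ip{x_{i}}{Q_{l_{i}}a_{j}}=\ip{x_{i}}{a_{j}}=0$.
\end{proof}

\section{Guaranteed rates}\label{sec:guarantee}

By Lemma \ref{lem:basic}(b), an average of iterates at which $M_{l}$ was visited is close to $M_{l}$. Both results of this section rest on that observation.

\begin{prop}\label{prop:cyclic}
(Cyclic order) Let the subspaces be $\lambda$-regular and the order cyclic. Let $m\geq1$ be an integer, and suppose that $k(m-1)\leq q$ or that $q=1$. Then $\gamma\geq\lambda/B^{2}$, where
\[
B:=c_{k}^{-1/2}+\frac{2k+1}{\sqrt{m}}+2m\sqrt{k\lambda}.
\]
\end{prop}

\begin{proof}
Put $\Delta:=\sum_{i<km}d_{i}^{2}=\|x_{0}\|^{2}-\|x_{km}\|^{2}$. For $0\leq l\leq k$, define
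\[
\bar{x}_{l}:=\frac{1}{m}\sum_{s=0}^{m-1}x_{ks+l},\qquad
f:=\frac{\bar{x}_{k}-\bar{x}_{0}}{k}=\frac{x_{km}-x_{0}}{km},\qquad
z_{l}:=\bar{x}_{l}-lf.
\]
Then $z_{k}=z_{0}$. Let $z$ be the mean of $z_{0},\dots,z_{k-1}$. The least nonzero eigenvalue of the Laplacian of a cycle of length $k$ is $c_{k}$, and $f$ is the mean of the increments $\bar{x}_{l+1}-\bar{x}_{l}$. Hence
\begin{equation}\label{eq:wirtinger}
c_{k}\sum_{l<k}\|z_{l}-z\|^{2}\leq\sum_{l<k}\|z_{l+1}-z_{l}\|^{2}\leq\sum_{l<k}\|\bar{x}_{l+1}-\bar{x}_{l}\|^{2}\leq\frac{\Delta}{m}.
\end{equation}

Comparing $x_{0}$ with $\tilde{x}_{l}$, and $x_{km}$ with $\tilde{x}_{km-k+l}$, Lemma \ref{lem:basic}(a) shows that $\|Q_{l}x_{0}\|$ and $\|Q_{l}x_{km}\|$ are at most $\sqrt{k\Delta}$. So $k\|Q_{l}f\|\leq2\sqrt{k\Delta}/m$. If $k(m-1)\leq q$, then Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:average}
\sum_{l<k}\|Q_{l}\bar{x}_{l}\|^{2}=\frac{1}{m^{2}}\sum_{i<km}\|a_{i}\|^{2}\leq\frac{\Delta}{m^{2}},
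\end{equation}
and therefore $(\sum_{l<k}\|Q_{l}z_{l}\|^{2})^{1/2}\leq(2k+1)\sqrt{\Delta}/m$. If $q=1$, then $x_{i+1}=\tilde{x}_{i}$, so $Q_{l}\bar{x}_{l+1}=0$ and the same bound holds with $z_{l+1}$ in place of $z_{l}$. In either case \eqref{eq:wirtinger} yields
\[
\sqrt{\lambda}\|z\|\leq R(z)\leq\sqrt{\frac{\Delta}{c_{k}m}}+\frac{(2k+1)\sqrt{\Delta}}{m}.
\]
Since $\|x_{i}-x_{0}\|\leq\sqrt{km\Delta}$ for $i\leq km$, we also have $\|z-x_{0}\|\leq2\sqrt{km\Delta}$. It follows that $\sqrt{\lambda}\|x_{0}\|\leq B\sqrt{\Delta/m}$, which means
\[
\|x_{km}\|^{2}\leq(1-m\lambda/B^{2})\|x_{0}\|^{2}.
\]
The argument did not use that the memory was initially empty. It therefore applies to every block of $m$ sweeps, and the result follows.
\end{proof}

In this proof the averages $\bar{x}_{l}$ lie near their respective subspaces, but they may stay apart from one another. A random order prevents this.

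\begin{thm}\label{thm:random}
(Random order) Let $k\geq2$ and $0<\lambda\leq1$, and let the subspaces be $\lambda$-regular. Suppose that the $l_{i}$ are independent and uniformly distributed. Put $m:=\min\{q+1,\lfloor(k^{2}/\lambda)^{1/3}\rfloor\}$. Then
\[
\E\|x_{sm}\|^{2}\leq\Big(1-\frac{m^{2}\lambda}{9k^{2}}\Big)^{s}\|x_{0}\|^{2}\quad\text{for all }s\geq0.
\]
Thus the mean squared error decreases at a rate of at least $m\lambda/(9k)$ per sweep.
\end{thm}

\begin{proof}
Put $\Delta:=\sum_{i<m}d_{i}^{2}$ and $S:=\sum_{i<m}x_{i}$. For each $l$,
\[
Q_{l}S=k\sum_{i<m,\ l_{i}=l}a_{i}+\sum_{i<m}(1-k\mathbf{1}_{\{l_{i}=l\}})Q_{l}x_{i}=:A_{l}+A_{l}'.
\]
Lemma \ref{lem:basic} gives $\sum_{l}\|A_{l}\|^{2}\leq k^{2}\Delta$. The terms of $A_{l}'$ are martingale differences, so
\[
\sum_{l}\E\|A_{l}'\|^{2}=(k-1)\sum_{i<m}\E R(x_{i})^{2}=k(k-1)\sum_{i<m}\E\|a_{i}\|^{2}\leq k^{2}\,\E\Delta.
\]
Hence $\lambda\,\E\|S\|^{2}\leq4k^{2}\,\E\Delta$. Also $\|S/m-x_{0}\|\leq\sqrt{m\Delta}$. Using $m^{3}\lambda\leq k^{2}$, we obtain
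\[
\|x_{0}\|\leq\Big(\frac{2k}{m\sqrt{\lambda}}+\sqrt{m}\Big)(\E\Delta)^{1/2}\leq\frac{3k}{m\sqrt{\lambda}}(\E\Delta)^{1/2}.
\]
This is the case $s=1$. The same argument applies to each later block of $m$ steps, conditionally on the past.
\end{proof}

\begin{rem}\label{rem:restart}
(Before the window slides) Suppose that the order is cyclic and $km\leq q$. During the first $m$ sweeps the spaces $\tilde{H}_{i}$ are nested, so the steps are orthogonal to each other and to $x_{km}$. In the notation of Proposition \ref{prop:cyclic}, this gives $\|\bar{x}_{l}-\bar{x}_{0}\|\leq\sqrt{\Delta}/m$ and $\|\bar{x}_{0}\|\geq\|x_{km}\|$. By \eqref{eq:average}, $R(\bar{x}_{0})\leq2\sqrt{k\Delta}/m$, whence
\[
\|x_{0}\|^{2}\geq\Big(1+\frac{m^{2}\lambda}{4k}\Big)\|x_{km}\|^{2}.
\]
So a run with a long window always begins quickly, and emptying the memory every $\lceil\lambda^{-1/2}\rceil$ sweeps would preserve a rate of order $\sqrt{\lambda}$. The slowness in Theorem \ref{thm:main} is caused by the way hyperplanes are discarded.
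\end{rem}

\section{Slow instances}\label{sec:slow}

In dimension $q+1$, a window of $q$ independent hyperplanes confines the iterate to a line. We shall arrange that the algorithm always recovers the hyperplane it has just discarded. It then performs plain projections onto a periodic sequence of lines.

\subsection{Circuits}

\begin{defn}\label{def:circuit}
(Circuit) In a Euclidean space of dimension $n\geq2$, consider a basis $u_{0},\dots,u_{n-1}$ with dual basis $u_{0}^{*},\dots,u_{n-1}^{*}$, labels $\ell(j)\in\{0,\dots,k-1\}$ with $\ell(0)=0$, vectors $G_{0},\dots,G_{k-1}$ (possibly zero), and a starting point $w_{0}$. Let $w_{j}$ be the projection of $w_{0}$ onto $\{u_{0},\dots,u_{j-1}\}^{\perp}$. Let $V_{j}$ be the set of labels met in cyclic order after $\ell(j-1)$, up to and including the next occurrence of $\ell(j)$, where $\ell(-1):=\ell(n-1)$. These data form a \emph{circuit} if:
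\begin{enumerate}
\item[(C1)] For each $l$, the vector $G_{l}$ and the $u_{j}$ with $\ell(j)=l$ are mutually orthogonal.
\item[(C2)] $\ip{w_{j}}{u_{j}}\neq0$, and $w_{j}\perp u_{i}$ whenever $i\neq j$ and $\ell(i)\in V_{j}$.
\item[(C3)] $G_{l}$ is orthogonal to $w_{j}$ and $u_{j}^{*}$ whenever $l\in V_{j}$.
\end{enumerate}
The subspaces of the circuit are $M_{l}:=(\{G_{l}\}\cup\{u_{j}:\ell(j)=l\})^{\perp}$.
\end{defn}

We call the $G_{l}$ \emph{hidden normals}. For a circuit, $M=\{0\}$, and (C1) gives
\begin{equation}\label{eq:frame}
\sum_{l}Q_{l}=\sum_{j}\Pi_{u_{j}}+\sum_{l}\Pi_{G_{l}}.
\end{equation}

\begin{lem}\label{lem:circuit}
(Rate on a circuit) Suppose that $f_{j}$ is a multiple of $u_{j}^{*}$ and that $\|f_{j}\|\geq T>\|f_{j}-f_{j+1}\|$ for all $j$, where $f_{n}:=f_{0}$. Then Algorithm \ref{alg} in cyclic order, with $q=n-1$ and $x_{0}=w_{0}$, has rate
\[
\gamma\leq-\frac{k}{n}\sum_{j=0}^{n-1}\log\Big(1-\frac{\|f_{j}-f_{j+1}\|^{2}}{T^{2}}\Big).
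\]
\end{lem}

\begin{proof}
Suppose that the iterate $x$ is $w_{j}$ or a nonzero multiple of $u_{j}^{*}$, and that the subspace just visited has label $\ell(j-1)$. By (C1)--(C3), $Q_{l}x$ vanishes for $l\in V_{j}\setminus\{\ell(j)\}$ and is a nonzero multiple of $u_{j}$ for $l=\ell(j)$. So the next hyperplane stored is $u_{j}^{\perp}$. This also holds for $j=0$ at the start of the run, since $\ell(0)=0$.

Nothing is discarded while $u_{0}^{\perp},\dots,u_{n-2}^{\perp}$ are stored. The iterates therefore pass through $w_{0},\dots,w_{n-1}$, and $w_{n-1}$ is a nonzero multiple of $u_{n-1}^{*}$. From then on, after $u_{j}^{\perp}$ is stored, the window contains all the hyperplanes $u_{i}^{\perp}$ except $u_{j+1}^{\perp}$, with indices modulo $n$. The iterate is thus projected from $\R f_{j}$ onto $\R f_{j+1}$. The sine of the angle between these lines is at most $\|f_{j}-f_{j+1}\|/T<1$, so the iterate remains nonzero. One round of these projections takes at least $n$ steps, which gives the bound.
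\end{proof}

\begin{example}\label{ex:path}
(A circuit without hidden normals) Let $e_{0},\dots,e_{t}$ be orthonormal, with $t\geq1$, and let $T\geq1$. Put
\begin{equation}\label{eq:path}
\begin{gathered}
\nu_{0}:=e_{0},\qquad\nu_{s}:=e_{s}-e_{s-1}\quad(0<s<t),\qquad\nu_{t}:=e_{t}/T-e_{t-1},\\
\omega_{s}:=\sum_{i=s}^{t-1}e_{i}+Te_{t}\quad(0\leq s\leq t).
\end{gathered}
\end{equation}
The bases $(\nu_{s})$ and $(\omega_{s})$ are dual, and $\omega_{s}$ is the projection of $\omega_{0}$ onto $\{\nu_{0},\dots,\nu_{s-1}\}^{\perp}$. Take $t=q$, labels alternating between $0$ and $1$, all $G_{l}=0$, and starting point $\omega_{0}$. This is a circuit for any $k\geq2$.

Suppose that $T^{2}\geq2q$. Expanding $x=\sum_{s}\ip{x}{\nu_{s}}\omega_{s}$ gives
\[
\|x\|^{2}\leq2(q+1)(T^{2}+q)R(x)^{2}\leq3(q+1)T^{2}R(x)^{2}.
\]
The closed polygon with vertices $\omega_{s}$ has $q$ sides of length $1$ and one of length $\sqrt{q}$. Lemma \ref{lem:circuit} therefore gives $\gamma\leq4k/T^{2}$. Consequently
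\begin{equation}\label{eq:smallq}
\Gamma_{k}(q,\lambda)\leq12k(q+1)\lambda\quad\text{whenever }\lambda\leq\frac{1}{6q(q+1)}.
\end{equation}
\end{example}

The rest of this section uses hidden normals to remove the factor $q+1$.

\subsection{The lines to be imitated}

From now on $k\geq3$. If $k=3$, put $D:=2$ and $(p_{0},p_{1},p_{2}):=(1,0,-1)$. If $k\geq4$, put $D:=3$ and $p_{l}:=(\cos\frac{2\pi l}{k},\sin\frac{2\pi l}{k})$. In both cases $D<k$, $p_{l}\in\R^{D-1}$ and $\|p_{l}\|\in\{0,1\}$. With $\mu:=\sum_{l}\|p_{l}\|^{2}$, we have
\begin{equation}\label{eq:polygon}
\sum_{l}p_{l}=0,\qquad\sum_{l}p_{l}p_{l}^{\top}=\frac{\mu}{D-1}I,\qquad\sum_{l}\|p_{l}-p_{l+1}\|^{2}=c_{k}\mu.
\end{equation}
For $0<\theta\leq k^{-1/2}$, define vectors in $Y:=\R^{D}$ and a number $\lambda_{\theta}<1$ by
\[
y_{l}:=(1,\theta p_{l}),\qquad g_{l}:=(-\theta\|p_{l}\|^{2},p_{l}),\qquad\lambda_{\theta}:=\frac{\mu\theta^{2}}{1+\theta^{2}}.
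\]
Our circuit will imitate the MAP on the lines $\R y_{l}$. Parts (c) and (d) of the next lemma are needed at the two ends of its initial phase.

\begin{lem}\label{lem:model}
(Properties of the model)
\begin{enumerate}
\item[(a)] $g_{l}\perp y_{l}$ for all $l$, and $\sum_{l}\Pi_{g_{l}}\succeq\lambda_{\theta}I$.
\item[(b)] Any $D$ of the vectors $y_{l}$ form a basis of $Y$.
\item[(c)] There is a vector $\hat{y}=(1,\theta\hat{p})\perp g_{1}$, with $\hat{p}$ depending only on $k$, which is a linear combination of $y_{2},\dots,y_{k-1}$ with a nonzero coefficient on $y_{2}$.
\item[(d)] There is $y\in Y$ whose projections $y^{(l)}$ onto $\spn\{y_{l},\dots,y_{k-1}\}$ satisfy $y^{(l)}\perp g_{l}$ and $y^{(l)}\neq y^{(l+1)}$ for $k-D\leq l<k$. Here $y^{(k)}:=0$.
\end{enumerate}
\end{lem}

\begin{proof}
The orthogonality in (a) is immediate. By \eqref{eq:polygon}, $\sum_{l}\Pi_{g_{l}}$ is diagonal, with first entry $\lambda_{\theta}$ and remaining entries $\mu/((D-1)(1+\theta^{2}))\geq\lambda_{\theta}$. Part (b) holds because the $p_{l}$ are distinct and, for $k\geq4$, no three are collinear.

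If $k=3$, then $g_{1}=0$, and we take $\hat{y}=y_{2}$ and $y=y_{1}$. Suppose that $k\geq4$. The numbers $\ip{g_{1}}{y_{2}}/\theta=\cos\frac{2\pi}{k}-1$ and $\ip{g_{1}}{y_{3}}/\theta=\cos\frac{4\pi}{k}-1$ are distinct and nonzero. Hence an affine combination of $y_{2}$ and $y_{3}$ satisfies (c). For (d), the vector
\[
\chi:=(-\theta\cos\tfrac{\pi}{k},\ \cos\tfrac{3\pi}{k},\ -\sin\tfrac{3\pi}{k})
\]
is orthogonal to $y_{k-2}$ and $y_{k-1}$. The number $\ip{\chi}{g_{k-3}}=\theta^{2}\cos\frac{\pi}{k}+\cos\frac{3\pi}{k}$ is positive for $k\geq6$, and negative for $k=4,5$ because $\theta^{2}\leq1/k$. As $\ip{y_{k-2}}{g_{k-3}}\neq0$, there is $s\neq0$ such that $y:=y_{k-2}+s\chi$ is orthogonal to $g_{k-3}$. Then $y^{(k-3)}=y$, $y^{(k-2)}=y_{k-2}$, and $y^{(k-1)}$ is a positive multiple of $y_{k-1}$.
\end{proof}

\subsection{Long circuits}

Put $v_{j}:=y_{j\bmod k}$ for $j\neq1$, and $v_{1}:=\hat{y}$. Then $g_{l}\perp v_{j}$ whenever $j\equiv l$. The point of the next result is that its regularity constant does not depend on the length of the circuit.

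\begin{prop}\label{prop:long}
(Imitation by circuits of any length $km$) Let $m\geq3$ and $n=km$. There are a Euclidean space $Z$ of dimension $n-D$ and a family of circuits in $Z\oplus Y$, indexed by $\eta>0$ and with labels $\ell(j)\equiv j$, such that as $\eta\to0$:
\begin{enumerate}
\item[(i)] Suitable multiples of $u_{j}^{*}$ converge to $v_{j}$ for each $j$.
\item[(ii)] $G_{l}\to g_{l}$ for each $l$.
\item[(iii)] The subspaces are $(\lambda_{\theta}-o(1))$-regular.
\end{enumerate}
\end{prop}

\begin{proof}
Put $N:=n-k$ and $n':=n-D$, so that $2k\leq N<n'$. The construction uses two further parameters $\delta,\tau>0$. They are fixed in Step 5, independently of $\eta$. Let $\delta_{j}:=\delta$ for $j<N$ and $\delta_{j}:=1$ for $j\geq N$.

\textbf{Step 1: Coefficients.} For $j<n'$ we choose numbers $b_{l,j}$ with
\begin{equation}\label{eq:coeff}
\sum_{l=0}^{k-1}b_{l,j}\,y_{l}=\delta_{j}v_{j}.
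\end{equation}
If $j<N$ and $j\neq1$, use $D$ of the vectors $y_{l}$, including those with $l\equiv j\pm1$ and excluding the one with $l\equiv j$. If $N\leq j<n'$, use $y_{k-D},\dots,y_{k-1}$. In both cases Lemma \ref{lem:model}(b) shows that all $D$ coefficients are nonzero. For $j=1$, use the expansion in Lemma \ref{lem:model}(c). Unused coefficients are zero. Reading the first index modulo $k$, we have
\begin{equation}\label{eq:pattern}
b_{0,1}=0,\qquad b_{j,j}=0\quad(0\leq j<N),\qquad b_{j,j-1}\,b_{j,j+1}\neq0\quad(1\leq j<N).
\end{equation}
Define $\tau_{0}:=\tau$, then $\tau_{1},\dots,\tau_{N-1}$ by
\begin{equation}\label{eq:tau}
b_{j,j-1}\tau_{j-1}+b_{j,j+1}\tau_{j}=0\quad(1\leq j<N),
\end{equation}
and $\tau_{j}:=\tau$ for $N\leq j\leq n'-2$. For fixed $\delta$, each $\tau_{j}$ is a fixed nonzero multiple of $\tau$. So for small $\tau$ there is a basis of unit vectors $\xi_{0},\dots,\xi_{n'-1}$ of $Z:=\R^{n'}$ with
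\[
\ip{\xi_{j}}{\xi_{j+1}}=\tau_{j},\qquad\ip{\xi_{i}}{\xi_{j}}=0\quad(|i-j|\geq2).
\]
We take the columns of the positive square root of this Gram matrix, which tend to an orthonormal basis as $\tau\to0$.

\textbf{Step 2: The starting point.} Let $(\xi_{j}^{*})$ be the dual basis in $Z$. Let $\bar{w}_{j}$ be the projection of $\bar{w}_{0}:=\xi_{0}^{*}$ onto $\{\xi_{0},\dots,\xi_{j-1}\}^{\perp}$. We claim that $\bar{w}_{j}$ is a nonzero multiple of $\xi_{j}^{*}$ for every $j<n'$.

Suppose that this holds for some $j<n'-1$, and write $\bar{w}_{j}-\bar{w}_{j+1}=\sum_{i\leq j}\alpha_{i}\xi_{i}$. This vector is nonzero and orthogonal to $\xi_{0},\dots,\xi_{j-1}$, so $\alpha_{j}\neq0$. Hence $\ip{\bar{w}_{j+1}}{\xi_{j+1}}=-\alpha_{j}\tau_{j}\neq0$, while $\bar{w}_{j+1}$ is orthogonal to every other $\xi_{i}$. This proves the claim.

Put $\zeta:=\bar{w}_{n'-1}/\|\bar{w}_{n'-1}\|^{2}$. Then $\zeta\perp\xi_{j}$ for $j<N$, and $\ip{\zeta}{\bar{w}_{j}}=1$ for $j<n'$. With $y$ from Lemma \ref{lem:model}(d), define the starting point and a linear map $L:Y\to Z\oplus Y$ by
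\[
w_{0}:=\bar{w}_{0}+\eta y,\qquad Lg:=g-\eta\ip{g}{y}\zeta.
\]
For every $g\in Y$,
\begin{equation}\label{eq:lift}
Lg\perp\xi_{j}\quad(j<N),\qquad Lg\perp\bar{w}_{j}+\eta y\quad(j<n').
\end{equation}

\textbf{Step 3: The visible normals.} Let $y_{k-D}^{*},\dots,y_{k-1}^{*}$ be the basis of $Y$ dual to $y_{k-D},\dots,y_{k-1}$. Extend $(\xi_{j})$ to a basis of $Z\oplus Y$ by $\xi_{N+l}:=\eta Ly_{l}^{*}$ for $k-D\leq l<k$, and set
\begin{equation}\label{eq:normals}
u_{j}:=\xi_{j}\quad(j<N),\qquad u_{N+l}:=\xi_{N+l}-\sum_{j<n'}b_{l,j}\xi_{j}\quad(0\leq l<k).
\end{equation}
Since $b_{l,j}=0$ for $l<k-D$ and $j\geq N$, this change of basis is triangular with unit diagonal. Thus $\spn\{u_{i}:i<j\}=\spn\{\xi_{i}:i<j\}$ for all $j$. For $j=N+l\geq n'$, the orthogonal complement of this span is $\spn\{y_{l},\dots,y_{k-1}\}$. Therefore
\begin{equation}\label{eq:firstpass}
w_{j}=\bar{w}_{j}+\eta y\quad(j<n'),\qquad w_{N+l}=\eta y^{(l)}\quad(k-D\leq l<k).
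\end{equation}

Normals $u_{j}$ with the same label are orthogonal. This is clear when both indices are less than $N$. If $j<N$ and $j\equiv l$, then \eqref{eq:pattern}--\eqref{eq:lift} give
\[
\ip{u_{N+l}}{u_{j}}=-b_{j,j-1}\tau_{j-1}-b_{j,j}-b_{j,j+1}\tau_{j}=0,
\]
where the first term is absent for $j=0$.

We next check (C2), noting that $V_{j}=\{\ell(j)\}$. By Step 2 and Lemma \ref{lem:model}(d), consecutive terms of $w_{0},\dots,w_{n-1},0$ are distinct, so $\ip{w_{j}}{u_{j}}\neq0$. Orthogonality of $w_{j}$ to $u_{i}$ is automatic for $i<j$. If $i>j$ and $i\equiv j$, then $j<N$. By Step 2 and \eqref{eq:lift}, $w_{j}$ is then orthogonal to all of $\xi_{0},\dots,\xi_{n-1}$ except $\xi_{j}$. The coefficient of $\xi_{j}$ in $u_{i}$ is zero because $b_{j,j}=0$. Hence $w_{j}\perp u_{i}$.

\textbf{Step 4: The dual basis.} Let $g\in Y$. Multiply the formula for $u_{N+l}$ in \eqref{eq:normals} by $\ip{g}{y_{l}}$ and sum over $l$. By \eqref{eq:coeff}, the terms in $\xi_{N},\dots,\xi_{n'-1}$ cancel. Since $g=\sum_{l\geq k-D}\ip{g}{y_{l}}y_{l}^{*}$, what remains is
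\[
\eta Lg=\sum_{j=0}^{n-1}\delta_{j}\ip{g}{v_{j}}u_{j}.
\]
Equivalently,
\begin{equation}\label{eq:key}
\eta\ip{Lg}{u_{j}^{*}}=\delta_{j}\ip{g}{v_{j}}\quad(g\in Y,\ 0\leq j<n).
\end{equation}
The vectors $u_{0},\dots,u_{n'-1}$ form a basis of $Z$ that does not depend on $\eta$. So the $Z$-component of $u_{j}^{*}$ does not depend on $\eta$ either. Together with \eqref{eq:key}, this gives $\eta u_{j}^{*}/\delta_{j}\to v_{j}$, which is (i).

\textbf{Step 5: The hidden normals.} Fix $l$. By \eqref{eq:lift}, \eqref{eq:firstpass}, \eqref{eq:key} and Lemma \ref{lem:model}, the vector $Lg_{l}$ is orthogonal to
\begin{equation}\label{eq:family}
\{w_{i},\,u_{i}^{*}:i\equiv l\}\cup\{u_{i}:i\equiv l,\ i<N\}.
\end{equation}
It remains to make it orthogonal to $u_{N+l}$. Take $j\in\{1,\dots,k\}$ with $j\equiv l$, so that $j+1<N$, and put
\[
h_{l}:=b_{l,j-1}\xi_{j-1}+b_{l,j+1}\xi_{j+1}.
\]
This vector is also orthogonal to \eqref{eq:family}. Indeed, $\xi_{j\pm1}=u_{j\pm1}$ is orthogonal to $w_{i}$ and $u_{i}^{*}$ for $i\neq j\pm1$. Moreover $h_{l}\perp\xi_{j}$ by \eqref{eq:tau}, and every other index $i\equiv l$ has distance at least $k-1\geq2$ from $j\pm1$. The number $\ip{h_{l}}{u_{N+l}}$ is independent of $\eta$ by \eqref{eq:lift}, and it tends to $-(b_{l,j-1}^{2}+b_{l,j+1}^{2})\neq0$ as $\tau\to0$.

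We now fix the parameters. The coefficients $b_{l,j}$ occurring in $u_{0},\dots,u_{n'-1}$ are proportional to $\delta$. Taking first $\delta$ and then $\tau$ small, we can make these vectors as close to an orthonormal basis of $Z$ as we wish. Since $\lambda_{\theta}<1$, we may arrange that
\begin{equation}\label{eq:Zframe}
\sum_{j<n'}\Pi_{u_{j}}\succeq\lambda_{\theta}P_{Z}
\end{equation}
and that $\ip{h_{l}}{u_{N+l}}\neq0$ for all $l$. Define
\[
G_{l}:=Lg_{l}-\frac{\ip{Lg_{l}}{u_{N+l}}}{\ip{h_{l}}{u_{N+l}}}\,h_{l}.
\]
Then (C1) and (C3) hold, so we have a circuit. As $\eta\to0$, the vector $Lg_{l}$ tends to $g_{l}\in Y$, while $u_{N+l}$ tends to a vector of $Z$. This proves (ii). If $g_{l}=0$ then $G_{l}=0$, so $\Pi_{G_{l}}\to\Pi_{g_{l}}$ for every $l$. Now (iii) follows from \eqref{eq:frame}, \eqref{eq:Zframe} and Lemma \ref{lem:model}(a).
\end{proof}

To obtain every window length, we attach a short piece of Example \ref{ex:path}.

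\begin{prop}\label{prop:all}
(Slow instances for every long window) There are $C,\theta_{k},T_{k}>0$, depending only on $k$, with the following property. For $q\geq3k+1$, $0<\theta\leq\theta_{k}$ and $T\geq T_{k}$, there is a circuit of dimension $q+1$ whose subspaces are $\Lambda$-regular and whose rate is $\gamma$, where
\[
\Lambda=\frac{\mu\theta^{2}}{T^{2}}\Big[1-C\Big(\theta+\frac{1}{T}\Big)\Big],\qquad
\gamma\leq\frac{\mu\theta^{2}}{T^{2}}\Big[c_{k}+C\Big(\theta+\frac{1}{T}+\frac{1}{q\theta^{2}}\Big)\Big].
\]
\end{prop}

\begin{proof}
Write $q+1=km+t$ with $m\geq3$ and $2\leq t\leq k+1$. Take the circuit of Proposition \ref{prop:long} in $X_{0}:=Z\oplus Y$, with $n=km$. Scale $w_{0}$ so that $e_{0}:=w_{n-1}$ is a unit vector. Since $e_{0}$ is a multiple of $u_{n-1}^{*}$, we can choose the sign so that $e_{0}\to y_{k-1}/\|y_{k-1}\|$ as $\eta\to0$. For small $\theta$ we may therefore fix $\eta$ so that
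\[
z_{j}:=\frac{u_{j}^{*}}{\ip{u_{j}^{*}}{e_{0}}}=v_{j}+O(\theta^{2})\quad(j<n),\qquad
\sigma:=\frac{|\ip{G_{0}}{e_{0}}|}{\|G_{0}\|}=O(\theta),
\]
and so that the subspaces are $\lambda'$-regular with $\lambda'=\mu\theta^{2}(1-O(\theta^{2}))$.

\textbf{Step 1: The extended circuit.} Adjoin orthonormal vectors $e_{1},\dots,e_{t}$ orthogonal to $X_{0}$, and define $\nu_{s}$ and $\omega_{s}$ by \eqref{eq:path}. The new basis is
\[
u_{0},\dots,u_{n-1},\nu_{1},\dots,\nu_{t}.
\]
Give $\nu_{1}$ the label $0$, and label $\nu_{2},\dots,\nu_{t}$ by the last $t-1$ terms of the sequence $k-1,1,2,\dots,k-1$. Consecutive labels are distinct, and the last is $k-1$, so the sets $V_{j}$ for $j<n$ are unchanged. Start from $w_{0}+\omega_{1}$, and replace $G_{0}$ by
\[
G_{0}':=G_{0}-\ip{G_{0}}{e_{0}}\nu_{2}.
\]

We have $\ip{w_{j}}{e_{0}}=\ip{z_{j}}{e_{0}}=1$, so $w_{j}+\omega_{1}$ and $z_{j}+\omega_{1}$ are orthogonal to $\nu_{1},\dots,\nu_{t}$. The successive projections of the starting point are
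\[
w_{0}+\omega_{1},\dots,w_{n-1}+\omega_{1},\ \omega_{1},\dots,\omega_{t},
\]
and the new dual basis consists of multiples of
\begin{equation}\label{eq:newdual}
z_{0}+\omega_{1},\dots,z_{n-1}+\omega_{1},\ \omega_{1},\dots,\omega_{t}.
\end{equation}
This gives (C2).

For (C1), the vector $\nu_{1}$ is orthogonal to $u_{0},\dots,u_{n-2}$, and it is orthogonal to $G_{0}'$ because $\ip{\nu_{1}}{\nu_{2}}=-1$. The vectors $\nu_{2},\dots,\nu_{t}$ have nonzero labels and are orthogonal to $X_{0}$, and nonconsecutive ones are orthogonal to each other.

For (C3), all the $\omega_{s}$ with $s\geq1$ are orthogonal to $X_{0}$. The only vector in the two lists that is not orthogonal to $\nu_{2}$ is $\omega_{2}$. Its set of labels begins at $1$ and ends at the label of $\nu_{2}$, so it does not contain $0$. Thus we have a circuit.

\textbf{Step 2: Regularity.} Let $R_{0}$ and $R$ refer to the old and new circuits. Let $x'$ be the $X_{0}$-component of a vector $x$, and put $r_{s}:=\ip{x}{\nu_{s}}$. By \eqref{eq:frame}, $\sum_{s\geq1}r_{s}^{2}\leq2R(x)^{2}$. We also have
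\[
\|\Pi_{G_{0}}x\|\leq\sqrt{1+2\sigma^{2}}\,\|\Pi_{G_{0}'}x\|+\sigma|r_{2}|\leq\|\Pi_{G_{0}'}x\|+3\sigma R(x).
\]
All other terms of $R_{0}(x')^{2}$ occur in $R(x)^{2}$. Hence
\[
\sqrt{\lambda'}\|x'\|\leq R_{0}(x')\leq(1+3\sigma)R(x).
\]
Since $x=x'+\ip{x'}{e_{0}}\omega_{1}+\sum_{s\geq1}r_{s}\omega_{s}$, we conclude that
\[
\|x\|\leq\|x'\|+\sqrt{T^{2}+t}\,\big(\|x'\|+\sqrt{2t}\,R(x)\big)\leq\frac{T}{\theta\sqrt{\mu}}\big(1+O(\theta+1/T)\big)R(x).
\]
This gives the stated $\Lambda$.

\textbf{Step 3: The rate.} The vectors \eqref{eq:newdual} have norm at least $T$. In the closed polygon that they form, every side has length $O(1)$. Apart from the two sides at $z_{1}+\omega_{1}$ and the $t+1$ sides meeting $\omega_{1},\dots,\omega_{t}$, the side with index $j$ has length $\theta\|p_{j}-p_{j+1}\|+O(\theta^{2})$. By \eqref{eq:polygon}, the sum of the squared lengths is at most $mc_{k}\mu\theta^{2}+O(m\theta^{3}+1)$. For large $T$, Lemma \ref{lem:circuit} gives
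\[
\gamma\leq\frac{1+O(T^{-2})}{mT^{2}}\big(mc_{k}\mu\theta^{2}+O(m\theta^{3}+1)\big).
\]
As $1/m=O(1/q)$, the result follows.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Throughout, $\lambda$ is small in terms of $k$ alone.

\textbf{Step 1: Lower bounds.} Apply Proposition \ref{prop:cyclic} with
\[
m=\min\{\lfloor q/k\rfloor+1,\ \lceil\lambda^{-1/3}\rceil\}.
\]
Then $B=c_{k}^{-1/2}+O(q^{-1/2}+\lambda^{1/6})$. In particular $B=O(1)$, and both lower bounds in \eqref{eq:main} follow. For $q=1$ we may take $m=\lceil\lambda^{-1/3}\rceil$, which gives $\Gamma_{k}(1,\lambda)/\lambda\geq c_{k}-O(\lambda^{1/6})$.

\textbf{Step 2: The upper bound in \eqref{eq:main}.} For $q\leq3k$ this follows from \eqref{eq:smallq}. Suppose that $q\geq3k+1$. In Proposition \ref{prop:all} we may assume that $C(\theta_{k}+1/T_{k})\leq1/2$. Take
\[
\theta:=\min\{\theta_{k},\ q^{-1/3}+\lambda^{1/4}\}\geq\lambda^{1/4}.
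\]
At $T=T_{k}$ we have $\Lambda\geq\mu\sqrt{\lambda}/(2T_{k}^{2})\geq\lambda$, while $\Lambda\to0$ as $T\to\infty$. Choose $T\geq T_{k}$ with $\Lambda=\lambda$. Then $T^{-2}\leq2\lambda/(\mu\theta^{2})=O(\sqrt{\lambda})$ and $1/(q\theta^{2})=O(q^{-1/3})$. Hence
\[
\Gamma_{k}(q,\lambda)/\lambda\leq c_{k}+O(q^{-1/3}+\lambda^{1/4}).
\]

\textbf{Step 3: The upper bound for the MAP.} Choose $\theta$ with $\lambda_{\theta}=\lambda$, and let $M_{l}:=\R y_{l}\subset Y$. Since $Q_{l}\succeq\Pi_{g_{l}}$, these lines are $\lambda$-regular. The sine of the angle between $M_{l}$ and $M_{l+1}$ is at most $\theta\|p_{l}-p_{l+1}\|$. By \eqref{eq:polygon}, the run from $y_{0}$ has rate at most $c_{k}\mu\theta^{2}+O(\theta^{4})=c_{k}\lambda+O(\lambda^{2})$.
\end{proof}

\begin{rem}
(The dimension) The first $q$ normals stored in any run are linearly independent, because the current iterate is orthogonal to the earlier normals and not to the new one. So in dimension at most $q$ the cyclic algorithm reaches the solution in finitely many steps, and the dimension $q+1$ of our instances is the least possible. For the same reason, a window of length $q+1$ solves those instances exactly.
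\end{rem}

\begin{rem}\label{rem:convention}
(Variants) In \cite{Pan14}, a step with $a_{i}=0$ is assigned the set $H_{i}=X$, and one could let this set occupy a place in the window. Section \ref{sec:guarantee} is unaffected by that convention. If $k$ divides $q+1$, then $t=k$ in Proposition \ref{prop:all}, the labels are exactly cyclic, and no $a_{i}$ vanishes. So \eqref{eq:main} holds under either convention for all $q\geq3k+1$ with $k\mid q+1$. For the other window lengths, our construction uses the fact that zero normals are not stored.

Pang's second method \cite[Algorithm 2.5]{Pan14} reduces to the first when its distinguished subspace is $X$. Our slow instances therefore apply to it as well, for four or more subspaces.
\end{rem}

\section{Conclusion}

For three or more subspaces in cyclic order, a long sliding window of supporting hyperplanes has the same worst-case asymptotic rate as the MAP, to leading order at small angles. This is a statement about exact arithmetic and specially constructed instances, so it is compatible with good performance in experiments. It shows that a guarantee of acceleration needs a further ingredient, such as restarts or a random order.

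We have not determined whether $\Gamma_{2}(q,\lambda)/\lambda$ is bounded. For two subspaces, Proposition \ref{prop:cyclic} and \eqref{eq:smallq} leave a gap of order $q$. Nor do we know whether the exponent $2/3$ for random order can be improved to $1/2$.

\end{document}
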